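# Rate-Optimal Personalized Subspace Learning under Gaussian Noise When Views See Only Slices of the Shared Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theory for separating shared from private variation in multi-view tensors assumes that every view contains the entire shared subspace. We remove this assumption. Each view may contain an unknown slice of that subspace, mixed with private factors, and no two views need have a direction in common. We define the shared subspace by the decomposition of least total rank, where one shared dimension costs as much as $m$ private ones. Whenever this subspace is unique, it has a margin $\theta>0$ and a finite condition number $\kappa$. We give a polynomial-time estimator with operator-norm error $O(1/(\sigma\sqrt m))$ for the shared subspace and $O(1/\sigma)$ for each private one, where $\sigma$ is the signal-to-noise ratio per subject. The constants, and the required size of $\sigma$, are polynomial in $\kappa/\theta$ and do not otherwise depend on the ranks, the number $n$ of subjects or the number $K\le e^n$ of views. We assume Gaussian noise of known level, and rough data-mode estimators, independent of the noise, that compress each view to at most $n$ columns. For fixed $\theta$, $\kappa$ and tensor orders, the shared rate is minimax optimal. Averaged projection matrices can fail in this model even without noise.

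## 1 Introduction

Many studies record several tensors of different shapes on the same subjects. A basic task is to separate the variation common to these views from the variation specific to each. Qin, Li, Kong and Zhou (2026) address it with Tucker personalized subspace PCA (TPS-PCA). They compress each tensor, estimate its signal space along the subject mode, and take the leading eigenvectors of the average projection matrix.

Their theory requires the shared subspace to lie inside the signal space of every view. Yang and Ma (2025) call this condition *faithfulness*. It is restrictive for heterogeneous tensors, because it caps the shared dimension at the rank of the smallest view.

Two of their applications show why one would want to drop it. A sensor on one limb may respond to only a few combinations of the factors that drive the whole body. A narrow financial panel may likewise reveal only a few combinations of the market factors, each panel a different few. This leads to our question: *can the shared and private subspaces be recovered efficiently, and at the optimal rate, when each view sees only an unknown slice of what is shared?*

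The shared–private model goes back to JIVE (Lock et al., 2013), and is developed in AJIVE (Feng et al., 2018) and personalized PCA (Shi and Al Kontar, 2024). The sharpest analyses are by Yang and Ma (2025), Li and Lyu (2025) and, for two views, Song, Yang and Ma (2026). These three all assume faithfulness. Other lines of work come close to our question, but leave three gaps.

First, models of partial sharing (Gaynanova and Li, 2019; Prothero et al., 2024; Kim and Jung, 2026) seek directions common to a subset of the views. Slices in general position may have no such directions. Multi-task representation learning (Tripuraneni et al., 2021) allows general slices, but has no private factors.

Second, the algebra of our model is understood only for exact inputs. Its shared subspaces form the Harder–Narasimhan filtration of the signal spaces, an object tied to quiver stability and Brascamp–Lieb inequalities (King, 1994; Bennett et al., 2008). Algorithms for such subspaces are studied by Ivanyos et al. (2018), Franks et al. (2023) and Hirai and Sakabe (2024). Noise destroys the exact intersections that they look for.

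Third, when every view has rank one, the problem is robust subspace recovery. Tyler's estimator is known to succeed there up to a sharp threshold (Zhang, 2016; Lerman and Zhang, 2026). With noise, Lerman and Zhang (2024) bound the error of a related estimator by a multiple of the error of a single point. Such a bound does not capture the gain from averaging many views.

### 1.1 Contributions

First, we show that a regularized iteration, whose first step is TPS-PCA, recovers the shared subspace whenever the decomposition of least total rank is unique and the perturbations are small relative to $\theta$ and $\kappa$ (Theorem 1). The bound is deterministic, is linear in the perturbation and has no dimension factor.

Second, and mainly, we attain the rate $1/(\sigma\sqrt m)$ in polynomial time (Theorem 2). We assume Gaussian noise of known level, independent data-mode estimators, the size conditions of Assumption 4, and $\sigma$ above a polynomial in $\kappa/\theta$. The bound has no logarithm and no term that persists as $m$ grows. For example, generic views of rank two determine a shared subspace of dimension $0.49n$ at constant $\sigma$, once $K$ is a large multiple of $n$.

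Third, for fixed $\theta$, $\kappa$ and tensor orders, we prove a matching lower bound (Theorem 3). It holds already among the rotations of any one admissible configuration of signal spaces.

### 1.2 Organization and Notations

Section 2 formulates the problem, Section 3 gives the method and Section 4 its theory. Section 5 works out examples, and Section 6 discusses limitations. All proofs are in the appendix.

We write $\|\cdot\|$ for the operator norm and $P_U$ for the orthogonal projector onto $U$. A subspace and an orthonormal basis of it share one symbol. The pseudoinverse of $A$ is $A^+$, and negative powers of a positive semidefinite matrix are taken on its range. For $\Sigma\succeq0$ and a subspace $S$ of its range, the *shorted operator* is
$$[\Sigma]_S=S(S^\top\Sigma^+S)^{-1}S^\top=\Sigma^{1/2}P_{\Sigma^{-1/2}S}\,\Sigma^{1/2}.$$
Given $m>0$, a family $F=(F_k)_{k\le K}$ of real or complex matrices with $n$ rows has *stacked norm*
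$$\|F\|_{\rm st}=\max\Big\{\max_k\|F_k\|,\ m^{-1/2}\big\|[F_1,\dots,F_K]\big\|\Big\}.$$

## 2 Problem Formulation

We observe
$$\mathcal X^{(k)}=\mathcal C^{(k)}\times_1U_1^{(k)}\cdots\times_{L_k}U^{(k)}_{L_k}\times_{L_k+1}[V,W_k]+\mathcal E^{(k)},\qquad k=1,\dots,K. \tag{1}$$
The last mode indexes $n$ subjects. The matrices $U_j^{(k)}$ and $[V,W_k]$ have orthonormal columns, and $U_j^{(k)}$ has $r_j^{(k)}$ of them. This is the model of Qin et al. (2026), except that the unfolded core need not have full row rank.

Let $T_k$ be the subject-mode unfolding of the signal in (1), and let $S_k\subseteq\mathbb R^n$ be its column space. Put $P=P_V$ and $Q=I-P$. The *slice* and the *private subspace* of view $k$ are
$$V_k=S_k\cap V,\qquad W_k=QS_k.$$
Write $r_s=\dim V$, $r_k=\dim S_k$ and $q_k=\dim W_k$, and assume $1\le r_s<n$.

Faithfulness means $V_k=V$, and then $S_k=V\oplus W_k$. In general $S_k\ne V_k\oplus W_k$: a private factor can appear only in combination with shared factors that the view never shows separately.

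Since $V$ is no longer an intersection, we define it by parsimony. Choosing $U$ as the shared subspace forces view $k$ to have private rank $r_k-\dim(S_k\cap U)$. For a price $m\ge1$, the total rank is
$$c_m(U)=m\dim U+\sum_k\{r_k-\dim(S_k\cap U)\}. \tag{2}$$
Thus a shared dimension is worth including when it saves more than $m$ private ones.

**Definition 1 (Separation).** Let $0<\theta\le1\le\kappa$. The subspace $V$ is *$(m,\theta,\kappa)$-separated* if there are symmetric matrices with $\kappa^{-1}P\preceq A\preceq P$ and $Q\preceq B\preceq\kappa Q$ such that
$$\sum_k[A]_{V_k}\succeq(1+\theta)mA,\qquad \sum_k[B]_{W_k}\preceq(1-\theta)mB. \tag{3}$$

With $A=P$ and $B=Q$, condition (3) reads $\sum_kP_{V_k}\succeq(1+\theta)mP$ and $\|\sum_kP_{W_k}\|\le(1-\theta)m$. Every shared direction is then covered more often than any private one. Allowing general $A$ and $B$ makes the condition necessary as well.

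**Proposition 1 (Identification).** $V$ is the unique minimizer of $c_m$ if and only if it is $(m,\theta,\kappa)$-separated for some $\theta>0$ and $\kappa<\infty$.

This is a form of the known correspondence between stability and scaling (King, 1994; Bennett et al., 2008). We include a short proof.

## 3 Methodology

The method takes $m,\theta,\kappa$ and a lower bound $\sigma$ on the signal strength as inputs. Set $\lambda=\sqrt n\,\sigma$ and $\delta=64\sqrt\kappa/\sigma$.

As in Qin et al. (2026), multiply each data mode of $\mathcal X^{(k)}$ by the transpose of a given estimator $\hat U_j^{(k)}$, and unfold along the subject mode. This gives $X_k\in\mathbb R^{n\times d_k}$, where $d_k=\prod_jr_j^{(k)}$. Draw independent standard Gaussian matrices $Z_k,Z_k'$ and set
$$X_k'=X_k+Z_k,\qquad X_k''=X_k-Z_k+\mathrm i\sqrt2\,Z_k'. \tag{4}$$
Adding and subtracting $Z_k$ is the usual way to split Gaussian data. The imaginary noise is the debiasing device of Stefanski (1989) and Novick and Stefanski (2002).

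**A pilot estimator.** Let $\tilde S_k$ consist of the left singular vectors of $X_k'$ with singular value above $\lambda/2$. With $h(x)=x/(1+x)$, iterate
$$\Sigma_0=I,\qquad \Sigma_{t+1}=h\Big(\delta^2I+\frac1m\sum_k[\Sigma_t]_{\tilde S_k}\Big). \tag{5}$$
After $\lceil4\theta^{-1}\log(1/\delta)\rceil$ steps, let $\tilde V$ be the span of the eigenvectors with eigenvalue above $\delta$. Put $\tilde P=P_{\tilde V}$ and $\tilde Q=I-\tilde P$.

The matrix $\Sigma_1$ has the eigenvectors of the average projector used by TPS-PCA. Without $h$ and $\delta$, (5) is the subspace form of Tyler's iteration (Tyler, 1987; Auderset et al., 2008).

**Theorem 1 (Deterministic recovery).** Let $V$ be $(m,\theta,\kappa)$-separated, and run (5) with any $0<\delta\le\theta^2/(25\kappa)$. Suppose that the subspaces satisfy $\tilde S_k=(I+\Delta_k)S_k$ with $\|\Delta\|_{\rm st}\le\delta/2$. Then $\dim\tilde V=r_s$ and
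$$\|\tilde P-P\|\le13\,\kappa\,\theta^{-3/2}\,\delta .$$

The proof bounds the iterates from below on $V$ and from above on $V^\perp$. Lerman and Zhang (2024) track a related pair of quantities for point data.

**Dividing each view.** Put $D_k=(X_k')^+\tilde S_k$, so that $X_k'D_k=\tilde S_k$. Let $u$ run over a full orthonormal set of right singular vectors of $\tilde Q\tilde S_k$.

- If $\|\tilde Q\tilde S_ku\|>1/(2\kappa)$, make $D_ku/\|\tilde Q\tilde S_ku\|$ a column of $D_k^w$.
- Otherwise make $D_ku/\|\tilde P\tilde S_ku\|$ a column of $D_k^v$.

Then
$$\tilde V_k=\tilde PX_k'D_k^v,\qquad \tilde W_k=\tilde QX_k'D_k^w \tag{6}$$
have orthonormal columns.

Next find $\tilde A,\tilde B$ that satisfy Definition 1 for $\tilde V,\tilde V_k,\tilde W_k$, with parameters $(m,\theta/2,2\kappa)$. Both searches are semidefinite feasibility problems. For $\tilde A$, replace each $[\tilde A]_{\tilde V_k}$ by a variable between $0$ and $\tilde A$ with range in $\tilde V_k$. For $\tilde B$, multiply the inequality on both sides by $\tilde B^+$ and take a Schur complement, which makes it linear in $\tilde B^+$. Define
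$$J_k=(\tilde W_k^\top\tilde B^+\tilde W_k)^{-1}\tilde W_k^\top\tilde B^+,\qquad Y_k=(\tilde V_k^\top\tilde A^+\tilde V_k)^{-1},\qquad \bar A=\sum_k\tilde V_kY_k\tilde V_k^\top.$$

**Refinement.** A subspace near $\tilde V$ is the kernel of $N=\tilde Q-H$ for a matrix $H=\tilde QH\tilde P$. At the true $H$, applying $N$ to the signal of view $k$ leaves rank $q_k$. We test this by a Schur complement. With $F_k=X_k''D_k^v$ and $G_k=X_k''D_k^w$, define, for complex $H$,
$$R_k(H)=NF_k-NG_k(J_kNG_k)^{-1}J_kNF_k,\qquad \Psi(H)=H+\sum_kR_k(H)Y_k\tilde V_k^\top\bar A^+. \tag{7}$$
Terms with an empty block are omitted. Each $R_k$ is holomorphic in the data, and the noise in $X_k''$ is circularly symmetric. Hence all bias terms cancel, although each private subspace is known only roughly.

> **Algorithm 1 (Decoupling from slices).**
> 1. Compress the tensors and form (4).
> 2. Compute $\tilde V$ by (5).
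> 3. Compute $\tilde V_k,\tilde W_k$ by (6), and find $\tilde A,\tilde B$.
> 4. Starting from $H=0$, apply $\Psi$ a total of $\lceil4\theta^{-1}\log m\rceil$ times.
>
> **Return** $\hat V=\ker(\tilde Q-\operatorname{Re}H)$ and $\hat W_k=(I-P_{\hat V})\tilde W_k$. If a step is undefined, return anything.

The algorithm uses singular value decompositions, two semidefinite programs and $O(\theta^{-1}\log(m\sigma))$ rounds of matrix arithmetic. On the event of Theorem 2 both programs are feasible with slack, so the running time is polynomial.

## 4 Theory

**Assumption 1 (Gaussian noise).** The entries of all $\mathcal E^{(k)}$ are independent $N(0,1)$. That is, each view has been divided by its known noise level.

**Assumption 2 (Data-mode estimators).** The orthonormal matrices $\hat U_j^{(k)}$ are independent of the noise, and $\|\sin\Theta(\hat U_j^{(k)},U_j^{(k)})\|\le1/2$.

**Assumption 3 (Separation and conditioning).** $V$ is $(m,\theta,\kappa)$-separated with $m\ge1$. Moreover $\|\sum_kP_{S_k}\|\le\kappa m$, and every nonzero singular value of each $QP_{S_k}$ is at least $1/\kappa$.

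**Assumption 4 (Signal-to-noise regime).** We have $d_k\le n$, $\sum_kd_k\le\kappa mn$ and $K\le e^n$. Every nonzero singular value of each $T_k$ is at least $\sqrt n\,\sigma_{\min}$. With $L=\max_kL_k$,
$$\sigma:=(3/4)^{L/2}\sigma_{\min}\ \ge\ C_0:=(2\kappa/\theta)^{c_0},$$
where $c_0$ is a sufficiently large absolute constant.

The independence in Assumption 2 can be arranged by one more Gaussian split. The last two conditions in Assumption 3 say that no direction is covered far more than $m$ times, and that private directions make a definite angle with $V$. By Proposition 1, every signal with a unique minimizer of (2) satisfies Assumption 3, and the bound on $\sum_kd_k$, for some $\theta$ and $\kappa$. The ranks may grow, and the singular values of $T_k$ have no upper bound.

### 4.1 View-wise Decoupling Consistency

**Theorem 2 (Statistical upper bounds).** Under Assumptions 1–4, the following hold with probability at least $1-e^{-n}$. Algorithm 1 finds $r_s$ and all $r_k$ and $q_k$ exactly, and
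$$\|P_{\hat V}-P_V\|\le\frac{C_0}{\sigma\sqrt m},\qquad \max_k\|P_{\hat W_k}-P_{W_k}\|\le\frac{C_0}{\sigma}.$$

A difference of two rank-$r$ projectors has rank at most $2\min(r,n-r)$. This gives the Frobenius form.

**Corollary 1.** On the same event, for every $k$,
$$\|P_{\hat V}-P_V\|_F^2\le\frac{2C_0^2\min(r_s,n-r_s)}{m\sigma^2},\qquad \|P_{\hat W_k}-P_{W_k}\|_F^2\le\frac{2C_0^2\,q_k}{\sigma^2}.$$

**Remark 1 (Rate comparison).** Consider the faithful model with $\|K^{-1}\sum_kP_{W_k}\|\le1-\theta_0$ and $K\ge2$. It satisfies Assumption 3 with $m=(1-\theta_0/2)K$, $\theta=\theta_0/2$ and $\kappa=2$. For fixed $\theta_0$, ranks and orders, Qin et al. (2026) bound the squared error by a multiple of $1/(K\sigma_{\min}^2)+1/\sigma_{\min}^4$. Yang and Ma (2025) and Li and Lyu (2025) show that an error not decreasing in $K$ does occur for certain spectral estimators. Corollary 1 has no such term. However, we need Gaussian noise of known level, and our dependence on $\theta_0$ is weaker than in those works.

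### 4.2 View-wise Minimax Optimality

Fix a signal satisfying Assumptions 3 and 4. Let $\Theta$ contain all signals that have the same shapes, data-mode loadings, dimensions $r_s,r_k,q_k$ and lower bound $\sigma_{\min}$, and that satisfy Assumption 3 with $(m,\theta/2,2\kappa)$.

**Theorem 3 (Information lower bounds).** Under Assumption 1, there is an absolute $c>0$ such that
$$\inf_{\hat P}\sup_\Theta\mathbb P\Big\{\|\hat P-P_V\|_F^2\ge\frac{c\,r_s(n-r_s)}{\kappa\,n\,m\,\sigma_{\min}^2}\Big\}\ge\frac12 ,$$
and, for each $k$,
$$\inf_{\hat P}\sup_\Theta\mathbb P\Big\{\|\hat P-P_{W_k}\|_F^2\ge\frac{c\,q_k(n-r_s-q_k)}{n\,\sigma_{\min}^2}\Big\}\ge\frac12 .$$
The first bound holds even if $(S_1,\dots,S_K)$ is known up to one common rotation.

**Remark 2 (Optimality).** Fix $\theta,\kappa,L$, and let $\sigma_{\min}$ exceed a large constant. Corollary 1, applied with $(\theta/2,2\kappa)$, and Theorem 3 show that the minimax squared Frobenius rate for the shared subspace is
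$$\frac{\min(r_s,n-r_s)}{m\,\sigma_{\min}^2}.$$
The private rate is $q_k/\sigma_{\min}^2$ whenever $r_s+q_k\le3n/4$.

## 5 Examples

The examples are analytic. We report no numerical experiments.

**Averaged projectors fail without noise.** In $\mathbb R^6$ let $V=\operatorname{span}(e_1,e_2)$, and let the four signal spaces be spanned by
$$(e_1,\ e_2+e_3),\quad(e_1,\ e_2+e_4),\quad(e_2,\ e_1+e_5),\quad(e_2,\ e_1+e_6).$$
Then $\sum_kP_{V_k}=2P$ and $\sum_kP_{W_k}=Q$, and Assumption 3 holds with $(m,\theta,\kappa)=(3/2,1/3,3)$. The four matrices $QP_{S_k}P$ are linearly independent. So no nontrivial weighted sum of the $P_{S_k}$ leaves $V$ invariant. TPS-PCA and weighted AJIVE miss $V$ however often the views are replicated.

**Small views, large shared subspace.** Fix $0<\rho<1/2$ and let $r_s=\lfloor\rho n\rfloor$. Let $S_k=\operatorname{span}(v_k,w_k+g_k)$, with independent uniform unit vectors $v_k,g_k\in V$ and $w_k\in V^\perp$. For large $n$, no two views have a common direction.

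Suppose $K/n$ exceeds a large constant. By covariance concentration (Vershynin, 2018, Theorem 4.6.1), with high probability $\sum_kv_kv_k^\top$ and $\sum_kg_kg_k^\top$ are close to $(K/r_s)P$, and $\sum_kw_kw_k^\top$ is close to $KQ/(n-r_s)$. Also $P_{S_k}\preceq8(v_kv_k^\top+g_kg_k^\top+w_kw_k^\top)$. So Assumption 3 holds with $m=2K/n$ and with $\theta,\kappa$ depending only on $\rho$. For bounded $d_k$, Theorem 2 gives error $O(\sigma^{-1}\sqrt{n/K})$.

**A positive margin is needed.** Let $m$ be an integer and $n\ge2r_s$. Use each plane $\operatorname{span}(e_j,e_{r_s+j})$, $j\le r_s$, for exactly $m$ views. The two orthogonal subspaces $\operatorname{span}(e_1,\dots,e_{r_s})$ and $\operatorname{span}(e_{r_s+1},\dots,e_{2r_s})$ both satisfy Assumption 3 with $\theta=0$ and $\kappa=1$. No estimator can be close to both.

## 6 Discussion

For fixed margin and conditioning, faithfulness is unnecessary for efficient, rate-optimal decoupling in the regime of Assumptions 1–4. Some condition like separation is to be expected. Even for rank-one views, finding a subspace with fewer points per dimension than the ambient space is hard under the Small Set Expansion hypothesis (Hardt and Moitra, 2013).

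Several questions remain. We have not found the sharp dependence on $\theta$ and $\kappa$, and $\kappa$ can be large for nearly degenerate signals. The algorithm does not adapt to these parameters. Theorem 1 allows any small perturbation, but the refinement uses Gaussian noise in an essential way.

# Appendix

## A Proof of the Theoretical Results

### A.1 Proof of Proposition 1

Suppose (3) holds, and let $U$ be any subspace. Put $U_0=U\cap V$ and $U_1=QU$. Then $\dim U=\dim U_0+\dim U_1$ and
$$\dim(S_k\cap U)\le\dim(V_k\cap U_0)+\dim(W_k\cap U_1).$$
Condition (3) says that $\sum_kP_{A^{-1/2}V_k}\succeq(1+\theta)mP$ and $\sum_kP_{B^{-1/2}W_k}\preceq(1-\theta)mQ$. Take traces against the projectors onto $V\ominus A^{-1/2}U_0$ and $B^{-1/2}U_1$, respectively. The trace of a product of two projectors lies between the dimension of the intersection and the rank of the product. Hence
$$\sum_k\{\dim V_k-\dim(V_k\cap U_0)\}\ge(1+\theta)m(r_s-\dim U_0),\qquad \sum_k\dim(W_k\cap U_1)\le(1-\theta)m\dim U_1 .$$
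It follows that $c_m(U)-c_m(V)\ge\theta m(r_s-\dim U_0+\dim U_1)$. This is positive unless $U=V$.

Conversely, let $V$ be the unique minimizer. For $0\ne U\subseteq V^\perp$, comparison with $V\oplus U$ gives $\sum_k\dim(W_k\cap U)<m\dim U$. Lemma 3, applied in $V^\perp$, gives $B$ with $\sum_k[B]_{W_k}\prec mB$ there.

For $0\ne U\subseteq V$, put $U_0=V\ominus U$ and $V_k^c=V\ominus V_k$. Then
$$\dim(V_k^c\cap U)=\dim U-\{\dim V_k-\dim(V_k\cap U_0)\}.$$
So $c_m(U_0)>c_m(V)$ gives $\sum_k\dim(V_k^c\cap U)<(K-m)\dim U$. Apply Lemma 3 in $V$, and call the resulting matrix $A^{-1}$. Then $\sum_kP_{A^{1/2}V_k^c}\prec(K-m)P$ on $V$. Since $A^{1/2}V_k^c=V\ominus A^{-1/2}V_k$, this says $\sum_k[A]_{V_k}\succ mA$ on $V$.

The strict inequalities give some $\theta>0$. Rescaling $A$ and $B$ gives a finite $\kappa$. ∎

### A.2 Proof of Theorem 1

Put $\epsilon=\delta/2$ and $\eta=\theta/8$. Then $\epsilon\le1/50$ and $\epsilon^2\le\eta$. By assumption, $\Delta_k\Delta_k^\top\preceq\epsilon^2I$ and $m^{-1}\sum_k\Delta_k\Delta_k^\top\preceq\epsilon^2I$. All iterates satisfy $0\prec\Sigma_t\preceq I$. We use Facts 1 and 2 throughout.

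***Step 1: $\Sigma_t\succeq\underline\Sigma:=\eta A+\epsilon^2I$ for all $t$.*** This holds at $t=0$, since $\underline\Sigma\preceq(\theta/4)I$. Assume it at time $t$. The matrix $A_k'=(I+\Delta_k)[A]_{V_k}(I+\Delta_k)^\top$ has range in $\tilde S_k$, and
$$(1-\eta)[A]_{V_k}-\eta^{-1}\Delta_k\Delta_k^\top\ \preceq\ A_k'\ \preceq\ (1+\eta)(A+\eta^{-1}\epsilon^2I)=\frac{1+\eta}{\eta}\,\underline\Sigma .$$
Maximality of the shorted operator gives $[\Sigma_t]_{\tilde S_k}\succeq\frac{\eta}{1+\eta}A_k'$. Sum over $k$ and use (3). Since $(1-\eta)(1+\theta)/(1+\eta)\ge1+\theta/2$,
$$\delta^2I+\frac1m\sum_k[\Sigma_t]_{\tilde S_k}\succeq(1+\theta/2)\eta A+3\epsilon^2I\succeq(1+\theta/2)\underline\Sigma .$$
The function $h$ is operator monotone, and $h((1+\theta/2)x)\ge x$ for $0\le x\le\theta/3$. Thus $\Sigma_{t+1}\succeq\underline\Sigma$.

***Step 2: the compression to $V^\perp$ decays.*** Suppose $Q\Sigma_tQ\preceq b_tB$, which holds with $b_0=1$. Write
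$$[\Sigma_t]_{\tilde S_k}=(I+\Delta_k)\Sigma^{(k)}(I+\Delta_k)^\top .$$
Here $\Sigma^{(k)}\succeq0$ has range in $S_k$ and norm at most $(1-\epsilon)^{-2}\le2$. Fact 2, used in both directions, gives
$$\Sigma^{(k)}\preceq(1+\eta)\big([\Sigma_t]_{\tilde S_k}+2\eta^{-1}\Delta_k\Delta_k^\top\big),\qquad [\Sigma_t]_{\tilde S_k}\preceq(1+\eta)\big(\Sigma^{(k)}+2\eta^{-1}\Delta_k\Delta_k^\top\big).$$
The first inequality yields $Q\Sigma^{(k)}Q\preceq(1+\eta)(b_t+2\epsilon^2/\eta)B$. The left side has range in $W_k$, so $B$ may be replaced by $[B]_{W_k}$. Insert this in the second inequality and sum:
$$\frac1m\sum_kQ[\Sigma_t]_{\tilde S_k}Q\preceq\Big\{(1+\eta)^2(1-\theta)\Big(b_t+\frac{2\epsilon^2}\eta\Big)+\frac{2(1+\eta)\epsilon^2}\eta\Big\}B\preceq\Big\{\Big(1-\frac\theta2\Big)b_t+\frac{34\epsilon^2}\theta\Big\}B .$$
As $h(x)\le x$, we may take $b_{t+1}=(1-\theta/2)b_t+10\delta^2/\theta$. At the final step, $b_t\le e^{-\theta t/2}+20\delta^2/\theta^2\le21\delta^2/\theta^2$.

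***Step 3: conclusion.*** By Step 1, the $r_s$-th eigenvalue of $\Sigma_t$ is at least $\theta/(8\kappa)>\delta$. By Step 2, the next is at most $\|Q\Sigma_tQ\|\le21\kappa\delta^2/\theta^2<\delta$. So $\dim\tilde V=r_s$ and $\tilde P\preceq(8\kappa/\theta)\Sigma_t$. Therefore
$$\|\tilde P-P\|^2=\|Q\tilde PQ\|\le168\,\kappa^2\delta^2/\theta^3 .\qquad∎$$

### A.3 Proof of Theorem 2

In this proof, $O(x)$ denotes a quantity of norm at most $(2\kappa/\theta)^cx$, uniformly in $k$. The constant $c$ is absolute and does not depend on $c_0$. By taking $c_0$ large, each of the finitely many $O(\delta)$ terms below can be made smaller than any fixed power of $\theta/(2\kappa)$.

For families of matrices, $F_k\approx F_k'$ means $\|F-F'\|_{\rm st}=O(\delta)$. We use the rules of Lemma 2 repeatedly.

By Lemma 1, $X_k'=M_k+E_k'$ and $X_k''=M_k+E_k''$. Outside an event of probability $e^{-n}/2$,
$$\|E'\|_{\rm st}\le\lambda\delta/8,\qquad\|E''\|_{\rm st}\le\lambda\delta/4. \tag{8}$$
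Steps 1–3 use only the first bound. Step 4 uses both.

***Step 1: the pilot.*** By Weyl's inequality, exactly $r_k$ singular values of $X_k'$ exceed $\lambda/2$. Also $\|D_k\|\le2/\lambda$. Write
$$\tilde S_k=S_k\Gamma_k+E_k'D_k,\qquad \Gamma_k=S_k^\top M_kD_k .$$
The second term has stacked norm at most $\delta/4$. So the singular values of $\Gamma_k$ lie in $[1/2,2]$.

Put $\Delta_k=E_k'D_k\Gamma_k^{-1}S_k^\top$. Then $(I+\Delta_k)S_k\Gamma_k=\tilde S_k$ and $\|\Delta\|_{\rm st}\le\delta/2$. Theorem 1 gives $\dim\tilde V=r_s$ and $\tilde P-P=O(\delta)$. Since $\|S\|_{\rm st}\le\sqrt\kappa$ by Assumption 3, we also have $\|\tilde S\|_{\rm st}=O(1)$.

***Step 2: slices and private subspaces.*** We have $\tilde QP_{\tilde S_k}-QP_{S_k}=O(\delta)$. By Assumption 3, exactly $q_k$ singular values of $\tilde Q\tilde S_k$ exceed $1/(2\kappa)$, and the others are $O(\delta)$. So $q_k$ is selected correctly.

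Both $D_k^v$ and $D_k^w$ equal $D_k$ times a matrix of norm at most $2\kappa$. They are therefore $O(1/\lambda)$, and $X_k'D_k^v$ and $X_k'D_k^w$ have stacked norm $O(1)$. In particular,
$$\tilde W_k\approx QM_kD_k^w=W_k\Omega_k^w \tag{9}$$
for a square matrix $\Omega_k^w$.

Next, $QM_kD_k^v=\tilde QX_k'D_k^v+O(\delta)=O(\delta)$ for each $k$. Write $M_kD_k^v=V_k\Omega_k^v+S_k\Xi_k$, with the second term orthogonal to $V_k$. Assumption 3 gives $\|\Xi_k\|\le\kappa\|QM_kD_k^v\|=O(\delta)$, so $S_k\Xi_k\approx0$. Thus $X_k'D_k^v\approx V_k\Omega_k^v$. Multiplying by $\tilde P=P+O(\delta)$ gives
$$\tilde V_k\approx V_k\Omega_k^v\approx X_k'D_k^v. \tag{10}$$
The square matrices $\Omega_k^v$ and $\Omega_k^w$ have singular values $1+O(\delta)$.

***Step 3: the two programs are feasible.*** By Fact 3, some orthogonal matrix $\mathsf O=I+O(\delta)$ maps $V$ onto $\tilde V$. Put $A'=\mathsf OA\mathsf O^\top$.

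Express $[A']_{\tilde V_k}$ through the basis $\tilde V_k$, and $[A]_{V_k}$ through the basis $V_k\Omega_k^v$. By (10), the outer factors differ by $O(\delta)$ in stacked norm. The middle factors are $O(1)$ and differ by $O(\delta)$. Hence
$$\frac1m\sum_k[A']_{\tilde V_k}=\frac1m\sum_k[A]_{V_k}+O(\delta).$$
Restricting to $\tilde V$, we obtain $\sum_k[A']_{\tilde V_k}\succeq(1+3\theta/4)mA'$. In the same way, (9) shows that $B'=\mathsf OB\mathsf O^\top$ satisfies $\sum_k[B']_{\tilde W_k}\preceq(1-3\theta/4)mB'$.

So $3A'/4$ and $3B'/2$ are feasible with slack. For any feasible pair, $J_k=O(1)$, $Y_k=O(1)$ and $\bar A^+=O(1/m)$.

***Step 4: the refinement contracts.*** By Fact 3, $V=\ker(\tilde Q-H^*)$ for a real matrix $H^*=\tilde QH^*\tilde P=O(\delta)$.

Let $H=\tilde QH\tilde P=O(\delta)$ be complex. By (6), (8) and (10),
$$F_k\approx\tilde V_k,\qquad \|G\|_{\rm st}=O(1),\qquad NF_k\approx0,\qquad NG_k\approx\tilde W_k. \tag{11}$$
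Since $J_k\tilde W_k=I$, the matrix $J_kNG_k=I+O(\delta)$ is invertible. Put
$$\Lambda_k=(J_kNG_k)^{-1}J_k=J_k+O(\delta),\qquad F_k^\sharp=F_k-G_k\Lambda_kNF_k\approx\tilde V_k .$$
Differentiating the Schur complement in (7) gives
$$dR_k=(I-NG_k\Lambda_k)\{d(NF_k)-d(NG_k)\,\Lambda_kNF_k\}. \tag{12}$$
In a direction $\dot H$, this equals $-\dot HF_k^\sharp+NG_k(\Lambda_k\dot HF_k^\sharp)$. Multiply by $Y_k\tilde V_k^\top\bar A^+$, sum, and apply Lemma 2. The first term contributes $-\dot H+O(\delta\|\dot H\|)$. Therefore
$$d\Psi(H)[\dot H]=\mathcal L(\dot H)+O(\delta\|\dot H\|),\qquad \mathcal L(\dot H):=\sum_k\tilde W_kJ_k\,\dot H\,[\tilde A]_{\tilde V_k}\bar A^+ .$$

We measure $H$ in the norm $\|H\|_\diamond=\|\tilde B^{-1/2}H\tilde A^{1/2}\|$, which lies between $\|H\|/(2\kappa)$ and $\|H\|$. Let $\Pi_k$ and $\Pi_k'$ project onto $\tilde B^{-1/2}\tilde W_k$ and $\tilde A^{-1/2}\tilde V_k$, and put $\Pi'=\sum_k\Pi_k'$. Then
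$$\tilde B^{-1/2}\mathcal L(\dot H)\tilde A^{1/2}=\sum_k\Pi_k\,\big(\tilde B^{-1/2}\dot H\tilde A^{1/2}\big)\,\Pi_k'(\Pi')^+ .$$
The right side is a block row times a block diagonal matrix times a block column. Feasibility of $\tilde A$ and $\tilde B$ therefore gives
$$\|\mathcal L(\dot H)\|_\diamond\le\Big\|\sum_k\Pi_k\Big\|^{1/2}\|(\Pi')^+\|^{1/2}\|\dot H\|_\diamond\le\sqrt{\frac{1-\theta/2}{1+\theta/2}}\,\|\dot H\|_\diamond\le\Big(1-\frac\theta4\Big)\|\dot H\|_\diamond .$$

Put $\xi=\|\Psi(H^*)-H^*\|_\diamond$. By (11), $R_k(H^*)\approx0$, and so $\xi=O(\delta)$. Consider the convex ball
$$\|H-H^*\|_\diamond\le\|H^*\|_\diamond+8\xi/\theta .$$
It contains $0$, and all its members are $O(\delta)$. So $\Psi$ is $(1-\theta/8)$-Lipschitz on it, and
$$\|\Psi(H)-H^*\|_\diamond\le(1-\theta/8)\|H-H^*\|_\diamond+\xi .$$
The iterates stay in the ball, and the final one satisfies
$$\|H-H^*\|_\diamond\le m^{-1/2}\|H^*\|_\diamond+8\xi/\theta. \tag{13}$$

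***Step 5: the residual has no bias.*** Condition on any $E'$ satisfying (8). Then $N^*=\tilde Q-H^*$ and all pilot quantities are fixed, and the law of $E''$ is unchanged.

Let $\mathcal D_k=\{E\in\mathbb C^{n\times d_k}:\|E\|\le\lambda\delta/4\}$. Let $\rho_k(E)$ be $R_k(H^*)$ computed with $M_k+E$ in place of $X_k''$. The single-view bounds in (11) hold throughout $\mathcal D_k$. So $\rho_k$ is holomorphic near $\mathcal D_k$, and by (12) it is $O(1/\lambda)$-Lipschitz on $\mathcal D_k$.

We claim that $\rho_k(0)=0$. Since $\ker N^*=V$, the matrix $N^*M_k$ has rank $q_k$. So does $N^*M_kD_k^w$, because $J_kN^*M_kD_k^w$ is invertible. The columns of $N^*M_kD_k^v$ are thus combinations of those of $N^*M_kD_k^w$, and the Schur complement vanishes.

Let $\pi_k$ be the nearest-point map onto $\mathcal D_k$ in Frobenius norm. It is $1$-Lipschitz and commutes with multiplication by $e^{\mathrm i\phi}$. Also $e^{\mathrm i\phi}E_k''$ has the same law as $E_k''$. The mean value property of $z\mapsto\rho_k(z\,\pi_kE_k'')$ on the unit disc gives
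$$\mathbb E\,\rho_k(\pi_kE_k'')=\mathbb E\int_0^{2\pi}\rho_k(e^{\mathrm i\phi}\pi_kE_k'')\,\frac{d\phi}{2\pi}=\rho_k(0)=0 .$$

***Step 6: concentration.*** Define the centered matrix
$$\Upsilon=\sum_k\rho_k(\pi_kE_k'')\,Y_k\tilde V_k^\top\bar A^+ .$$
On the event (8) it equals $\Psi(H^*)-H^*$.

Let $x,y$ be real unit vectors. We have $\sum_k\|Y_k\tilde V_k^\top\bar A^+y\|^2=O(1/m)$. By Cauchy–Schwarz, $x^\top\Upsilon y$ is an $\ell$-Lipschitz function of the underlying standard Gaussian variables, with $\ell=O(1/(\lambda\sqrt m))$.

Apply Fact 4 to its real and imaginary parts at level $4\ell\sqrt n$, for all $x,y$ in a $1/4$-net. Outside probability $2\cdot81^ne^{-8n}\le e^{-n}/2$,
$$\|\Upsilon\|\le16\,\ell\sqrt n=O\big(1/(\sigma\sqrt m)\big).$$
By (13), $H-H^*=O(1/(\sigma\sqrt m))$ with probability at least $1-e^{-n}$.

The subspaces $\hat V$ and $V$ are the graphs over $\tilde V$ of $\operatorname{Re}H$ and $H^*$. Hence $\|P_{\hat V}-P\|\le\|H-H^*\|$. Finally, (9) gives $(I-P_{\hat V})\tilde W_k=W_k\Omega_k^w+O(\delta)$. So $P_{\hat W_k}-P_{W_k}=O(1/\sigma)$. ∎

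### A.4 Proof of Theorem 3

Keep the subspaces $S_k$. Replace $T_k$ by $\sqrt n\,\sigma_{\min}S_kO_k^\top$, where $O_k$ consists of $r_k$ columns of $\bigotimes_jU_j^{(k)}$. Let $\mathbb P_0$ be the law of the data under this signal.

***The shared subspace.*** Apply Lemma 4 with $U=V$, $U'=\mathbb R^n$ and $\tau^2=1/(32\kappa mn\sigma_{\min}^2)$, so that $ab=r_s(n-r_s)$. Let $\mathbb P_j$ be the law obtained by rotating every view by $\mathsf O_j$. Assumption 3 is invariant under a common rotation, and the new shared subspace is $\mathsf O_jV$. Moreover,
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=\frac{n\sigma_{\min}^2}2\sum_k\|(\mathsf O_j-I)S_k\|_F^2\le\frac{n\sigma_{\min}^2\kappa m}2\|\mathsf O_j-I\|_F^2\le\frac{ab}2 .$$
We have $(ab/2+\log2)/(ab\log18)<1/2$. By Fact 5, every test among the $\mathbb P_j$ errs with probability at least $1/2$ for some $j$. The targets are $\tau\sqrt{ab}/60$ apart. So every estimator has error at least $\tau\sqrt{ab}/120$ with probability at least $1/2$, for some $j$.

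***A private subspace.*** We may assume $ab:=q_k(n-r_s-q_k)>0$. Apply Lemma 4 with $U=W_k$, $U'=V^\perp$ and $\tau^2=1/(32n\sigma_{\min}^2)$. Rotate view $k$ alone.

This leaves $V_k$ and the singular values of $QP_{S_k}$ unchanged. It raises $\|\sum_lP_{S_l}\|$ by at most $1$. Since $\|\mathsf O_j-I\|\le1/\sigma_{\min}$, it changes
$$[B]_{W_k}=W_k(W_k^\top B^+W_k)^{-1}W_k^\top$$
by at most $4\kappa^2/\sigma_{\min}\le\theta/2$ in norm. As $mB\succeq Q$, the rotated signals lie in $\Theta$.

The divergences are again at most $ab/2$, and Fact 5 finishes the proof. ∎

## B Technical Lemmas

**Lemma 1 (Signal and noise).** Under Assumptions 1, 2 and 4, condition on the $\hat U_j^{(k)}$. Then $X_k'=M_k+E_k'$ and $X_k''=M_k+E_k''$, with the following properties.

- $M_k$ has column space $S_k$, and its nonzero singular values are at least $\lambda$.
- All entries of $E'$, $\operatorname{Re}E''$ and $\operatorname{Im}E''$ are independent $N(0,2)$.
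- The bounds (8) fail with probability at most $e^{-n}/2$.

*Proof.* Let $U_\otimes$ and $\hat U_\otimes$ be the Kronecker products of the true and estimated loadings of view $k$. Then $M_k=T_kU_\otimes(U_\otimes^\top\hat U_\otimes)$. The last factor is square, with singular values at least $(3/4)^{L_k/2}$. This proves the first claim. The compressed noise is standard Gaussian, so the second claim follows from (4).

For a standard Gaussian family of these sizes, apply Fact 4 with deviation $3\sqrt n$ to each member and to their concatenation. The stacked norm is at most $5\sqrt{\kappa n}$ outside probability $(K+1)e^{-9n/2}$. There are three such families, $\lambda\delta=64\sqrt{\kappa n}$, and $3(K+1)e^{-9n/2}\le e^{-n}/2$. ∎

**Lemma 2 (Stacked products).** For matrices of compatible sizes, with $C$ of size $n\times n$,
$$\|(CF_kC_k)_k\|_{\rm st}\le\|C\|\,\|F\|_{\rm st}\max_k\|C_k\|,\qquad\Big\|\frac1m\sum_kF_kC_k(F_k')^\top\Big\|\le\|F\|_{\rm st}\|F'\|_{\rm st}\max_k\|C_k\| .$$

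*Proof.* Factor each expression through $[F_1,\dots,F_K]\operatorname{diag}(C_1,\dots,C_K)$. ∎

**Lemma 3 (Existence of a scaling).** Suppose subspaces $W_k$ of a Euclidean space satisfy $\sum_k\dim(W_k\cap U)<\nu\dim U$ for all $U\ne0$. Then $\sum_k[B]_{W_k}\prec\nu B$ for some $B\succ0$.

*Proof.* Only finitely many ratios of dimensions occur, so the hypothesis also holds for some $0<\nu'<\nu$. Run (5) with the subspaces $W_k$, price $\nu'$ and any $\delta>0$. By monotonicity the iterates decrease, and they stay above $h(\delta^2)I$. Their limit $B_\delta\prec I$ satisfies
$$\sum_k[B_\delta]_{W_k}=\nu'\{B_\delta(I-B_\delta)^{-1}-\delta^2I\}. \tag{14}$$
Let $\delta\to0$ along a sequence on which $B_\delta\to B_0$ and $[B_\delta]_{W_k}\to B^{(k)}$. Let $U$ be the range of $B_0$. Then $0\preceq B^{(k)}\preceq B_0$, and the range of $B^{(k)}$ lies in $W_k\cap U$. Also $\sum_kB^{(k)}\succeq\nu'B_0$ by (14).

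Taking traces against $B_0^+$ gives $\sum_k\dim(W_k\cap U)\ge\nu'\dim U$. Hence $U=0$, and $B_\delta\to0$. For small $\delta$ in the sequence, the right side of (14) is at most $\nu'(1-\|B_\delta\|)^{-1}B_\delta\prec\nu B_\delta$. ∎

**Lemma 4 (Local packing).** Let $U\subset U'\subseteq\mathbb R^n$ have dimensions $a$ and $a+b$, with $a,b\ge1$. Let $0<\tau\le1/(80\sqrt n)$. There are at least $18^{ab}$ orthogonal matrices $\mathsf O_j$, each the identity on $(U')^\perp$, such that
$$\|\mathsf O_j-I\|\le4\tau\sqrt n,\qquad\|\mathsf O_j-I\|_F^2\le32\tau^2ab,\qquad\|P_{\mathsf O_iU}-P_{\mathsf O_jU}\|_F\ge\tau\sqrt{ab}/60\quad(i\ne j).$$

*Proof.* Consider linear maps from $U$ to $U'\ominus U$. Those of norm at most $4\sqrt{\max(a,b)}$ have standard Gaussian measure at least $1/2$, by Fact 4 and Markov's inequality. A Frobenius ball of radius $\sqrt{ab}/60$ has measure at most $(\sqrt e/60)^{ab}\le36^{-ab}$, by bounding its volume and the Gaussian density. So a maximal $\sqrt{ab}/60$-separated set $\{\Xi_j\}$ of such maps has at least $18^{ab}$ elements.

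Put $\Gamma_j=\tau(\Xi_j-\Xi_j^\top)$ and $\mathsf O_j=e^{\Gamma_j}$. The first two bounds follow because $\Gamma_j$ is skew-symmetric.

Expand $e^{\Gamma_j}P_Ue^{-\Gamma_j}$ in iterated commutators. The linear term is $\tau(\Xi_j+\Xi_j^\top)$, so the linear terms for $i$ and $j$ are $\|\Gamma_i-\Gamma_j\|_F$ apart. Since $\|\Gamma_j\|\le1/20$, the remaining terms differ by at most $2(e^{1/10}-1)\|\Gamma_i-\Gamma_j\|_F\le\|\Gamma_i-\Gamma_j\|_F/4$. As $\|\Gamma_i-\Gamma_j\|_F=\sqrt2\,\tau\|\Xi_i-\Xi_j\|_F$, the third bound follows. ∎

## C Useful Results

**Fact 1 (Anderson, 1971).** The matrix $[\Sigma]_S$ is the largest $Y$ with $0\preceq Y\preceq\Sigma$ and range in $S$. In particular, it is monotone and positively homogeneous in $\Sigma$.

**Fact 2 (Bhatia, 1997).** The function $h$ is operator monotone on $[0,\infty)$. For real matrices $F,G$ and $\eta>0$, completing the square gives
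$$(1-\eta)FF^\top-\eta^{-1}GG^\top\preceq(F+G)(F+G)^\top\preceq(1+\eta)(FF^\top+\eta^{-1}GG^\top).$$

**Fact 3 (Bhatia, 1997, Chapter VII).** Let $U,U'$ have equal dimension and largest principal angle $\phi$. Then $\|P_U-P_{U'}\|=\|P_{U^\perp}P_{U'}\|=\sin\phi$. If $\phi<\pi/2$, an orthogonal matrix within $\sqrt2\sin\phi$ of $I$ maps $U$ onto $U'$. In that case $U'$ is also the graph of a map from $U$ to $U^\perp$ of norm $\tan\phi$.

**Fact 4 (Boucheron et al., 2013; Vershynin, 2018).** An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P(f>\mathbb Ef+u)\le e^{-u^2/(2\ell^2)}$. An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. The unit sphere of $\mathbb R^n$ has a $1/4$-net $\mathcal N$ of size at most $9^n$, and $\|M\|\le2\max_{x,y\in\mathcal N}x^\top My$ for real $M$.

**Fact 5 (Fano's inequality; Tsybakov, 2009).** If $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\beta$ for $j=1,\dots,J$, then every test among these $J$ laws has average error at least $1-(\beta+\log2)/\log J$.
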